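# BULAVSKII'S METHOD FOR LINEAR PROGRAMMING WITHOUT FIXED-POINT OR DUALITY THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof that, for a solvable linear program whose matrix has no zero column, Bulavskii's iteration converges to an exact solution whenever its parameter is small enough. One induction on the number of inequalities replaces both the fixed-point argument and the duality theorem. We also prove the assertions that Bulavskii stated without proof.

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$, and let $p\in R_m$ and $c\in R_n$ be vectors of Euclidean spaces. Superscripts denote coordinates, and vector inequalities are read coordinatewise. Write $Q$ for the solution set of

$$Ah\geqslant p,\qquad h\geqslant 0. \tag{1}$$

Problem I is to minimize $(c,h)$ over $Q$.

Fix a matrix $B$, not necessarily symmetric, with $(Bh,h)\geqslant\gamma\|h\|^2$ for some $\gamma>0$ and all $h$. For $\sigma>0$, problem II asks for a point $h_\sigma\in Q$ with

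$$(c+\sigma Bh_\sigma,\;x-h_\sigma)\geqslant0\qquad\text{for all }x\in Q. \tag{2}$$

Bulavskii [1] solves problem I by means of an iteration that converges to $h_\sigma$ for a special choice of $B$. His argument imports two existence theorems. A lemma equivalent to Brouwer's theorem, applied to a truncation of $Q$, gives $h_\sigma$, and linear programming duality then gives its multipliers. The shortest later route known to us obtains $h_\sigma$ from the projection theorem and the contraction principle [2], and still needs duality or Farkas' lemma for the multipliers. We obtain the point and its multipliers together, using only the fact that an injective linear map between spaces of the same finite dimension is onto.

Call two numbers, or two vectors, $y$ and $s$ *complementary* if $y\geqslant0$, $s\geqslant0$ and $(y,s)=0$. Any two complementary pairs satisfy

$$(y-y',\,s-s')=-(y,s')-(y',s)\leqslant0. \tag{3}$$

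**Lemma.** *Let $F(h)=q+Mh$, where $(Mu,u)>0$ for $u\ne0$. Consider a finite system whose $i$-th condition is either $s_i(h)=0$ or $s_i(h)\geqslant0$, where $s_i(h)=(g_i,h)-b_i$. If the system is consistent, it has a solution $h$ such that*

$$F(h)=\sum_i y_ig_i$$

*with real multipliers $y_i$, where $y_i$ and $s_i(h)$ are complementary for every inequality of the system.*

**Proof.** Let $x$ be a solution of the system. We use induction on the number of inequalities, allowing any number of equations.

Suppose there are no inequalities, and let $V$ be the span of the $g_i$. The linear map from $V^\perp\times V$ to $R_n$ that sends $u,w$ to $w-Mu$ is injective, since $w=Mu$ gives $(Mu,u)=0$. It is therefore onto, so $F(x)=w-Mu$ for some $u\in V^\perp$ and $w\in V$. Then $h=x+u$ solves the system and $F(h)=w\in V$.

Otherwise choose an inequality $s_r\geqslant0$ and *delete it*. Induction gives a point $h'$ and multipliers $y'_i$, to which we add $y'_r=0$. If $s_r(h')\geqslant0$, we are done.

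If $s_r(h')<0$, *replace the inequality by the equation* $s_r=0$. The new system is consistent: the other conditions hold on the whole segment from $x$ to $h'$, and $s_r$ vanishes at a point of that segment. Induction gives a point $h$ and multipliers $y_i$, and it remains only to check that $y_r\geqslant0$. We have

$$0\leqslant\bigl(F(h)-F(h'),\,h-h'\bigr)=\sum_i(y_i-y_i')\bigl(s_i(h)-s_i(h')\bigr)\leqslant-y_r\,s_r(h'),$$

because a term with $i\neq r$ is zero for an equation and is nonpositive, by (3), for an inequality. Since $s_r(h')<0$, we get $y_r\geqslant0$. ∎

The statement of the lemma is classical, and the inductive step has close precedents. Imposing a violated constraint as an equation is a standard device in quadratic programming [3, 4] and in Seidel's linear programming algorithm [5]. Related inductions establish the finiteness of pivoting methods for complementarity problems [6, 7]. Conforti, Di Summa and Zambelli [8] prove Farkas' lemma by an induction that turns inequalities into equations (see also [9], §10). The form used here needs no objective function, pivot rule or rank condition.

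**Theorem 1.** *If $Q$ is nonempty, problem II has a solution $h_\sigma$ for every $\sigma>0$. If, in addition, $z$ solves problem I, then*

$$\|h_\sigma\|\leqslant\frac{\|B\|}{\gamma}\,\|z\|.$$

**Proof.** Apply the lemma to (1) with $F(h)=c+\sigma Bh$, and call the resulting point $h_\sigma$. For $x\in Q$,

$$(c+\sigma Bh_\sigma,\,x-h_\sigma)=\sum_iy_i\bigl(s_i(x)-s_i(h_\sigma)\bigr)=\sum_iy_is_i(x)\geqslant0, \tag{4}$$

which is (2). The bound follows as in [1]. Taking $x=z$ and using $(c,z-h_\sigma)\leqslant0$, we find

$$\gamma\|h_\sigma\|^2\leqslant(Bh_\sigma,h_\sigma)\leqslant(Bh_\sigma,z)\leqslant\|B\|\,\|h_\sigma\|\,\|z\|.\qquad∎$$

**Corollary.** *If $Q$ is nonempty, then for this $h_\sigma$ there is a vector $v\in R_m$ such that*

$$\begin{gathered}h_\sigma\ \text{ and }\ c+\sigma Bh_\sigma-A^{T}v\ \text{ are complementary},\\ v\ \text{ and }\ Ah_\sigma-p\ \text{ are complementary}.\end{gathered} \tag{5}$$

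Indeed, let $v$ consist of the multipliers just obtained for $Ah\geqslant p$. Those for $h\geqslant0$ then form the vector $c+\sigma Bh_\sigma-A^Tv$.

The next theorem is stated in [1] without proof. For part d) we use the argument of Mangasarian and Meyer [10] (see also [11]). The lemma supplies both the point and the multiplier that their argument requires.

**Theorem 2.** *Let $Q$ be nonempty. Then:*

*a) problem II has exactly one solution for each $\sigma>0$;*

*b) the map $\sigma\mapsto h_\sigma$ is continuous on $(0,\infty)$;*

*c) $(c,h_\sigma)$ is a nondecreasing function of $\sigma$;*

*d) if problem I is solvable, it has a solution $h^*$ such that $h_\sigma=h^*$ on some interval $0<\sigma\leqslant\sigma_0$.*

**Proof.** Let $h_\sigma$ and $h_{\sigma'}$ be any solutions for the parameters $\sigma$ and $\sigma'$, and put $d=h_{\sigma'}-h_\sigma$. Write (2) for each of them with the other as $x$, divide by the respective parameter, and add. The result is

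$$\gamma\|d\|^2\leqslant(Bd,d)\leqslant\Bigl(\frac1\sigma-\frac1{\sigma'}\Bigr)(c,d).$$

The case $\sigma=\sigma'$ gives a), and the case $\sigma<\sigma'$ gives c). We also get $\gamma\|d\|\leqslant|1/\sigma-1/\sigma'|\,\|c\|$, which gives b).

For d), let $z$ solve problem I. Apply the lemma with $F(h)=Bh$ to (1) together with the inequality $(c,z)-(c,h)\geqslant0$. The resulting point $h^*$ solves problem I. If $\mu\geqslant0$ is the multiplier of the added inequality, then $\mu c+Bh^*=\sum y_ig_i$, where the sum runs over the inequalities (1). As in (4), it follows that $(\mu c+Bh^*,x-h^*)\geqslant0$ for $x\in Q$. Hence, for $\sigma\mu\leqslant1$ and $x\in Q$,

$$(c+\sigma Bh^*,\,x-h^*)=(1-\sigma\mu)\,(c,\,x-h^*)+\sigma\,(\mu c+Bh^*,\,x-h^*)\geqslant0.$$

By a), $h_\sigma=h^*$ for all such $\sigma>0$. ∎

We turn to the iteration. From now on all $a_j$ are nonzero, $\alpha=\min_j\|a_j\|^2$, and $B$ is Bulavskii's triangular matrix, given by $(Bh)^{(j)}=\sum_{\nu\leqslant j}(a_j,a_\nu)h^{(\nu)}$. Expanding $\|Ah\|^2$ shows that

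$$2(Bh,h)-\|Ah\|^2=\sum_j\|a_j\|^2\bigl(h^{(j)}\bigr)^2\geqslant\alpha\|h\|^2, \tag{6}$$

so the preceding results apply with $\gamma=\alpha/2$.

Write $t_+=\max(t,0)$, coordinatewise for vectors. The process of [1] passes from $v_k\in R_m$ to $h_k\in R_n$ and $v_{k+1}\in R_m$ as follows.

I. Set $v_{k,0}=v_k$.

II. For $j=1,\dots,n$ set

$$h_k^{(j)}=\frac{\bigl((v_{k,j-1},a_j)-c^{(j)}\bigr)_+}{\sigma\|a_j\|^2},\qquad v_{k,j}=v_{k,j-1}-\sigma h_k^{(j)}a_j.$$

III. Set $v_{k+1}=(v_{k,n}+\sigma p)_+$, that is,

$$v_{k+1}=\bigl(v_k-\sigma(Ah_k-p)\bigr)_+. \tag{7}$$

Estimate (9) below is Bulavskii's. We derive it for a whole sweep at once, by the standard computation for Uzawa's method [12], of which (7) is a variant.

**Theorem 3.** *Let $Q$ be nonempty, let all $a_j\ne0$, and let $B$ be the triangular matrix above. For every $\sigma>0$ and every $v_0\in R_m$, the vectors $h_k$ converge to $h_\sigma$, and the vectors $v_k$ converge to a vector satisfying (5). If problem I is solvable and $\sigma\leqslant\sigma_0$, then $\lim h_k$ solves problem I.*

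**Proof.** Put $t=(v_{k,j-1},a_j)-c^{(j)}$. By step II and the definition of $B$, the $j$-th coordinate of $c+\sigma Bh_k-A^Tv_k$ equals $\sigma\|a_j\|^2h_k^{(j)}-t=t_+-t$. Since $t_+$ and $t_+-t$ are complementary,

$$h_k\ \text{ and }\ c+\sigma Bh_k-A^Tv_k\ \text{ are complementary}. \tag{8}$$

Take any $v$ satisfying (5), and put $u=v_k-v$ and $d=h_k-h_\sigma$. Applying (3) to (8) and the first line of (5) gives $(u,Ad)\geqslant\sigma(Bd,d)$. The second line of (5) gives $v=\bigl(v-\sigma(Ah_\sigma-p)\bigr)_+$. Taking positive parts does not increase distances, so (7) and (6) yield

$$\begin{aligned}\|v_{k+1}-v\|^2&\leqslant\|u-\sigma Ad\|^2\leqslant\|u\|^2-\sigma^2\bigl(2(Bd,d)-\|Ad\|^2\bigr)\\&\leqslant\|v_k-v\|^2-\sigma^2\alpha\,\|h_k-h_\sigma\|^2.\end{aligned} \tag{9}$$

Thus $\sum_k\|h_k-h_\sigma\|^2<\infty$, and $h_k\to h_\sigma$.

By (9) and (7), the sequence $v_k$ is bounded and has a limit point $\bar v\geqslant0$. Passing to the limit in (8) along a subsequence gives the first line of (5) for $\bar v$. If $(Ah_\sigma-p)^{(i)}>0$, then (7) gives $v_{k+1}^{(i)}\leqslant(v_k^{(i)}-\varepsilon)_+$ for some $\varepsilon>0$ and all large $k$, so $v_k^{(i)}$ is eventually zero. This gives the second line of (5). We may therefore take $v=\bar v$ in (9). The distances $\|v_k-\bar v\|$ are then nonincreasing and have a subsequence tending to zero, so $v_k\to\bar v$.

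The last assertion follows from Theorem 2 d). ∎

Thus all the conclusions of [1] about problems I and II and the iteration hold with the original constants. The only compactness argument is the choice of $\bar v$, and it is not needed for the convergence of $h_k$.

## CITED LITERATURE

1. V. A. Bulavskii, *Dokl. Akad. Nauk SSSR*, **137**, No. 2, 258–260 (1961).
2. J.-L. Lions, G. Stampacchia, *Comm. Pure Appl. Math.*, **20**, 493–519 (1967).
3. H. Theil, C. van de Panne, *Management Sci.*, **7**, 1–20 (1960).
4. D. Goldfarb, A. Idnani, *Math. Programming*, **27**, 1–33 (1983).
5. R. Seidel, *Discrete Comput. Geom.*, **6**, 423–434 (1991).
6. K. G. Murty, *Opsearch*, **11**, 123–130 (1974).
7. K. Fukuda, T. Terlaky, *J. Oper. Res. Soc. Japan*, **35**, 45–61 (1992).
8. M. Conforti, M. Di Summa, G. Zambelli, *Math. Oper. Res.*, **32**, No. 3, 497–507 (2007).
9. B. von Stengel, *Zero-Sum Games and Linear Programming Duality*, arXiv:2205.11196.
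10. O. L. Mangasarian, R. R. Meyer, *SIAM J. Control Optim.*, **17**, No. 6, 745–752 (1979).
11. M. P. Friedlander, P. Tseng, *SIAM J. Optim.*, **18**, 1326–1350 (2007).
12. H. Uzawa, in *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958, pp. 154–165.
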